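# The Exact Threshold of the General Gauss-Type Proximal Point Method at Isolated Semidifferentiable Zeros Whose Index Is Not a Suspension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the general Gauss-type proximal point algorithm (GG-PPA) for a continuous mapping $T$ between Euclidean spaces, near an isolated zero at which $T$ is semidifferentiable and metrically regular with constant $\kappa$. The proximal terms are arbitrary $\lambda$-Lipschitz functions vanishing at the origin, and each step is at most $\eta$ times as long as the shortest one. The known convergence condition $\kappa\lambda<1/2$ is sharp already for linear equations. We show that it can nevertheless be improved for $1\le\eta<\sqrt3$ whenever the local homotopy class of $T$ is not a suspension, as at a planar branch point or a Hopf singularity. In that case every sequence started near the zero converges linearly if
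$$\kappa\lambda<\frac{2}{\sqrt3\,\eta+\sqrt{4-\eta^2}}.$$
For $\eta=1$ the bound is $1/\sqrt3$. We also find the worst-case linear rate below this threshold. Examples show that neither the threshold nor the rate can be improved in any such homotopy class that occurs.

**Keywords:** Metrically Regular Mappings, Proximal Point Method, Local Convergence, Lower Bounds, Suspension

## 1. Introduction

The subject of this paper is the iterative solution of
$$0\in T(x),\tag{1}$$
where $T$ is metrically regular and need not be monotone. The proximal point method of Martinet [1] and Rockafellar [2] replaces (1) by a sequence of regularized problems. Aragón Artacho, Dontchev and Geoffroy [3] allowed any regularizing terms $g_k$ with the following property.

**(G)** $g_k(0)=0$, and $g_k$ is $\lambda$-Lipschitz on a neighbourhood $O$ of the origin that is independent of $k$.

The steps available at $x$ form the set
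$$D^k(x):=\{d:\ 0\in g_k(d)+T(x+d)\}.$$
The general proximal point algorithm (GPPA) of [3] takes any of them. Extending the work of Rashid, Wang and Li [4], Alom, Rashid and Dey [5] required the step to be nearly shortest.

> **Algorithm 1 (GG-PPA [5])**
>
> Step 1. Fix $\eta\ge1$ and $x_0$, and let $k=0$.
>
> Step 2. Take $d_k\in D^k(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,D^k(x_k))$.
>
> Step 3. Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

A sequence that reaches a solution is constant from then on.

Let $\kappa$ be the regularity constant, and write $q:=\kappa\lambda$. The convergence theorem of [5] is stated in Banach spaces for $\eta>1$, $q<1/6$ and $(\eta+3)q\le1$. By [3], the condition $q<1/2$ gives the existence of a convergent GPPA sequence. At an isolated solution it gives convergence of every sequence that stays nearby. The rate is $q/(1-q)$. Other analyses of nonmonotone problems, such as [6]–[8], rest on weakened forms of monotonicity.

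The example $T(x)=-x/\kappa$, $g_k(d)=\lambda d$ shows that $1/2$ and $q/(1-q)$ cannot be improved in general. In that example, however, $D^k(x)$ is a single point, so the Gauss rule in Step 2 has nothing to choose. The rule was introduced for subproblems with many solutions. We therefore ask whether it can take advantage of them, and by how much.

We answer this for equations in Euclidean spaces, at an isolated zero where $T$ is semidifferentiable and the local homotopy class is not a suspension. The topology then prevents the solutions of two consecutive subproblems from all being far from the respective iterates. For $\eta=1$ the threshold rises to $1/\sqrt3$, and the rate falls to
$$\frac{2q}{\sqrt{4-3q^2}-q}.$$
Theorem 1 gives the threshold and the rate for every $\eta$, and Theorem 2 gives matching lower bounds within each homotopy class. The results apply to every locally Lipschitz, directionally differentiable mapping of the plane that is metrically regular but not strongly regular. The structure of such mappings was studied in [9], [10]. We know of no earlier result linking the convergence range of a proximal method to the homotopy class of the solution.

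Section 2 collects notation and preliminary lemmas. Section 3 contains the convergence theorem and the lower bound. Section 4 gives explicit examples with the classical proximal term, and Section 5 concludes.

## 2. Notations and Preliminary Results

All norms are Euclidean, and $n,m\ge2$. We write $S^{n-1}$ for the unit sphere of $\mathbb R^n$, $\hat z=z/\|z\|$, and $\angle(x,z)\in[0,\pi]$ for the angle between nonzero vectors. "Homogeneous" means positively homogeneous of degree one.

**Definition 1** Let $P:\Gamma\to\mathbb R^m$ be continuous on a closed set $\Gamma\subseteq\mathbb R^N$. We call $P$ *$\kappa$-regular* if
$$\operatorname{dist}(z,P^{-1}(y))\le\kappa\|P(z)-y\|\tag{2}$$
for all $z\in\Gamma$ and $y\in\mathbb R^m$. It is *metrically regular at $\bar x$ with constant $\kappa$* if (2) holds for $z$ near $\bar x$ and $y$ near $P(\bar x)$. If it is also injective near $\bar x$, it is *strongly regular* there.

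Our standing assumption is the following.

**(A)** $T:\mathbb R^n\to\mathbb R^m$ is continuous, $\bar x$ is an isolated zero, and $T$ is metrically regular at $\bar x$ with constant $\kappa$. Moreover, $T$ is semidifferentiable at $\bar x$, that is, $T(\bar x+z)=T_0(z)+o(\|z\|)$ with $T_0$ continuous and homogeneous.

Locally Lipschitz, directionally differentiable mappings are semidifferentiable. Under (A),
$$\|x-\bar x\|\le\kappa\|T(x)\|\quad\text{for }x\text{ near }\bar x.\tag{3}$$
The mappings $T(\bar x+s\,\cdot)/s$ converge locally uniformly to $T_0$ as $s\downarrow0$. Passing to the limit in (2) and (3) shows that $T_0$ is $\kappa$-regular and $\|z\|\le\kappa\|T_0(z)\|$.

**Definition 2** The *index* of $\bar x$ is the homotopy class in $\pi_{n-1}(S^{m-1})$ of the map $\theta\mapsto T(\bar x+s\theta)/\|T(\bar x+s\theta)\|$ for small $s>0$. It equals the class of $T_0/\|T_0\|$. A class is *regular* if it is the index of some zero satisfying (A). It is a *suspension* if it contains a map
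$$(\theta\cos t,\sin t)\mapsto(f_0(\theta)\cos t,\sin t),\qquad |t|\le\pi/2,$$
with $f_0:S^{n-2}\to S^{m-2}$ continuous.

For $n=m=2$ the index is the local degree, and it is a suspension only if it is $0$ or $\pm1$. The Hopf maps $S^3\to S^2$, $S^7\to S^4$ and $S^{15}\to S^8$ are not suspensions.

We use Kirszbraun's theorem [11]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. We also need the Lyusternik–Graves estimate (see [12]).

**Lemma 1** *Let $q=\kappa\lambda<1$.*

*(a) If $P$ is $\kappa$-regular and $G:\mathbb R^N\to\mathbb R^m$ is $\lambda$-Lipschitz, then $Z(G):=\{z\in\Gamma:P(z)=G(z)\}$ satisfies*
$$\operatorname{dist}(z,Z(G))\le\frac{\kappa}{1-q}\|P(z)-G(z)\|\qquad(z\in\Gamma).$$

*(b) Under (A) and (G), there is a neighbourhood $V$ of $\bar x$ such that, for all $k$ and all $x,z\in V$,*
$$\operatorname{dist}(z,x+D^k(x))\le\frac{\kappa}{1-q}\|T(z)+g_k(z-x)\|.$$

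**Proof.** Let $z_0=z$, and let $z_{l+1}$ be a point of $P^{-1}(G(z_l))$ nearest to $z_l$. By (2), $\|z_{l+1}-z_l\|\le q^l\kappa\|P(z)-G(z)\|$, and the limit lies in $Z(G)$. For (b), take $P=T$ and $G=-g_k(\cdot-x)$. If $V$ is small, the iteration stays where (2) and (G) apply. ∎

The next lemma is a variant of the classical argument behind Freudenthal's suspension theorem [13].

**Lemma 2** *Let $f,p_1,p_2:S^{n-1}\to S^{m-1}$ be continuous, and let $u,v$ be unit vectors with $\langle v,p_1\rangle>0>\langle v,p_2\rangle$ everywhere. Suppose that $f(\theta)\ne p_1(\theta)$ when $\langle u,\theta\rangle\le0$, and $f(\theta)\ne p_2(\theta)$ when $\langle u,\theta\rangle\ge0$. Then the class of $f$ is a suspension.*

**Proof.** After rotations, $u$ and $v$ are the north poles. For $s\in[0,1]$, let $N_{\theta,s}$ be the map that fixes $v^\perp$ pointwise, is linear on each side of $v^\perp$, and satisfies
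$$N_{\theta,s}(v)=(1-s)v+sp_1(\theta),\qquad N_{\theta,s}(-v)=-(1-s)v+sp_2(\theta).$$
These maps are homeomorphisms with jointly continuous inverses. Normalizing $N_{\theta,s}^{-1}f(\theta)$ deforms $f$ into a map that omits $v$ on the closed lower hemisphere and omits $-v$ on the closed upper one. By compactness it omits small caps about these points there.

Stretch the two caps along meridians onto the hemispheres, collapsing the band between them onto the equator. This gives a homotopic map that sends each closed hemisphere into the corresponding closed hemisphere. Such a map is nowhere antipodal to the suspension of its restriction to the equator, so the two are homotopic. ∎

We now introduce the constants. For $0<q<1$ put
$$\chi(\vartheta):=\arcsin(q\sin\vartheta),\qquad R(\vartheta):=\frac{q}{\sqrt{1-q^2\sin^2\vartheta}+q\cos\vartheta}.$$
Then $R(\vartheta)$ is the positive root of $R=q|Re^{i\vartheta}-1|$, and the law of sines gives $\arg(1-R(\vartheta)e^{i\vartheta})=-\chi(\vartheta)$. For nonzero $x,z$,
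$$\|z\|\le q\|z-x\|\iff\|z\|\le R(\angle(x,z))\,\|x\|,\tag{4}$$
and the same holds with equalities. With $c=R(\pi/2)=q/\sqrt{1-q^2}$, direct computation gives
$$\log R(\vartheta)=\log c+\operatorname{arsinh}(-c\cos\vartheta),\qquad(\log R)'=\tan\chi,\qquad\chi'=\tan\chi\cot\vartheta.\tag{5}$$
In particular, $R$ increases on $[0,\pi]$ up to $R(\pi)=q/(1-q)$. Define
$$\rho=\rho(q,\eta):=\max_{2\pi/3\le\alpha\le\pi}\min\{R(\alpha),\ \eta R(\pi-\alpha/2)\},$$
$$q_\eta:=\frac{2}{\sqrt3\,\eta+\sqrt{4-\eta^2}}\quad(1\le\eta\le\sqrt3),\qquad q_\eta:=\frac12\quad(\eta\ge\sqrt3).$$
The first entry of the minimum increases with $\alpha$, and the second decreases. Hence the maximizer $\alpha_0$ and the angle $\beta_0:=\pi-\alpha_0/2$ satisfy
$$\rho=R(\alpha_0)\le\eta R(\beta_0),\quad\text{with equality if }\alpha_0<\pi.\tag{6}$$
For $\eta=1$ we get $\rho=R(2\pi/3)$, the rate displayed in Section 1.

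**Lemma 3** *The function $\rho(\cdot,\eta)$ is continuous and strictly increasing, and $\rho(q,\eta)<1$ if and only if $q<q_\eta$.*

**Proof.** The first claim follows from $1/R=\sqrt{q^{-2}-\sin^2\vartheta}+\cos\vartheta$. If $q<1/2$, then $\rho\le R(\pi)<1$. If $q\ge1/\sqrt3$, then $\rho\ge R(2\pi/3)\ge1$.

Otherwise write $1/q=2\sin\omega$ with $\pi/3<\omega\le\pi/2$. Then $R(2\omega)=1$ and $1/R(\pi-\omega)=2\sin(\omega-\pi/6)$. So $\rho<1$ exactly when $\eta<2\sin(\omega-\pi/6)$. This means that $\eta<\sqrt3$ and $1/q>2\sin(\pi/6+\arcsin(\eta/2))=1/q_\eta$. ∎

**Lemma 4** *Suppose that $\rho\le1$, and let $r_1,r_2\in(0,R(\pi)]$ satisfy $r_1>\rho$ and $r_1r_2>\rho^2$. Then the equations*
$$R(\alpha)=r_1,\qquad\eta R(\beta_1)=r_1,\qquad\eta R(\beta_2)=r_2$$
*define angles $\alpha,\beta_1,\beta_2\in(\pi/2,\pi]$ with $\beta_1\le\alpha$. The number $\Delta:=\alpha+\beta_1+\beta_2-2\pi$ satisfies*
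$$\Delta>0,\qquad\Delta>\chi(\alpha)+\chi(\beta_1)+2\chi(\beta_2)-\beta_2.\tag{7}$$

**Proof.** Since $\rho<R(\pi)$, equality holds in (6). With $w=\cos(\alpha_0/2)\in[0,1/2]$ we have $-\cos\alpha_0-\cos\beta_0=1-2w^2+w\ge1$. As arsinh is subadditive on $[0,\infty)$, (5) gives $R(\alpha_0)R(\beta_0)\ge R(\pi)R(\pi/2)$. Therefore
$$\frac{r_2}{\eta}>\frac{\rho^2}{\eta r_1}\ge\frac{R(\alpha_0)R(\beta_0)}{R(\pi)}\ge R(\pi/2).\tag{8}$$
Also $r_1\ge r_1/\eta>R(\beta_0)$. So the three angles exist, and $\beta_1\le\alpha$.

Let $\Theta$ be the inverse of $\log R$ on $[\pi/2,\pi]$, and put $\Xi(\vartheta)=\vartheta-\chi(\vartheta)$. By (5),
$$\Theta'=\cot\chi(\Theta),\qquad(\Xi\circ\Theta)'=\cot\chi(\Theta)-\cot\Theta.$$
Both derivatives are positive and increasing. Put $a=\log\rho$, $b=\log(\rho/\eta)\le a$ and $s=\log(r_1/\rho)>0$. For $h=\Theta$ and for $h=\Xi\circ\Theta$, convexity and (8) give
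$$h(a+s)-h(a)\ge h(b+s)-h(b)\ge h(b)-h(b-s)>h(b)-h(\log(r_2/\eta)).$$
The first choice yields $\alpha+\beta_1+\beta_2>\alpha_0+2\beta_0=2\pi$. The second yields
$$\Xi(\alpha)+\Xi(\beta_1)+2\Xi(\beta_2)>\Xi(\alpha_0)+3\Xi(\beta_0).\tag{9}$$

Finally, $R(\alpha_0)\le1$ means that $2q\sin(\alpha_0/2)\le1$. Hence $\chi(\beta_0)\le\pi/6$ and $\chi(\alpha_0)\le(\pi-\alpha_0)/2$, so $\chi(\alpha_0)+3\chi(\beta_0)\le\beta_0$. The right side of (9) is thus at least $2\pi$, which gives the second inequality in (7). ∎

## 3. Sharp Convergence Analysis of GG-PPA

We first locate coincidence points more precisely than Lemma 1 does. The statement is suggested by the fact that a faster pursuer can force capture arbitrarily near the initial Apollonius disc (see [14]).

**Lemma 5** *Let $P:\Gamma\to\mathbb R^m$ be $1$-regular with $\|P(z)\|\ge\|z\|$, and let $G$ be $c$-Lipschitz with $c<1$. For every $w\in\Gamma$ there is $z\in Z(G)$ such that*
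$$\|z-w\|\le\|G(z)-P(w)\|.$$

**Proof.** The set $Z=Z(G)$ is nonempty and compact, since $\|z\|\le\|G(0)\|/(1-c)$ on it. Suppose that the claim fails. Then there are $\varepsilon>0$ and $c'\in[c,1)$ such that $U=\{z:\operatorname{dist}(z,Z)\le\varepsilon\}$ does not contain $w$, and $\|G(z)-P(w)\|\le c'\|z-w\|$ on $U$. Kirszbraun's theorem gives a $c'$-Lipschitz map $G'$ with $G'=G$ on $U$ and $G'(w)=P(w)$.

Put $G_s=(1-s)G+sG'$ for $s\in[0,1]$. Then $Z(G_s)\cap U=Z$. All the sets $Z(G_s)$ lie in one ball, on which $\|G-G'\|$ is bounded by some $K$. By Lemma 1(a), each point of $Z(G_s)$ is within $K|s-s'|/(1-c')$ of $Z(G_{s'})$. Increasing $s$ in steps for which this distance is below $\varepsilon$, we obtain $Z(G_1)=Z$. But $w\in Z(G_1)\setminus Z$, a contradiction. ∎

The next lemma makes a homogeneous mapping norm-preserving without loss in the regularity constant. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$.

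**Lemma 6** *Let $T:\mathbb R^n\to\mathbb R^m$ be homogeneous and $1$-regular, with $\|T(z)\|>\|z\|$ for $z\ne0$. Put*
$$\tilde z:=\Big(z,\sqrt{\|T(z)\|^2-\|z\|^2}\Big),\qquad\Gamma:=\{\tilde z:z\in\mathbb R^n\},\qquad P(\tilde z):=T(z).$$
*Then $\Gamma$ is a closed cone, $\|P(\tilde z)\|=\|\tilde z\|$, and $P$ is $1$-regular.*

**Proof.** Only the last claim needs proof. Fix $z_0$, $y_1$, $c\in(0,1)$ and $\varepsilon>0$. Let $z$ minimize the continuous coercive function
$$\varphi(z)=\|T(z)-y_1\|+c\sqrt{\|\tilde z-\tilde z_0\|^2+\varepsilon^2}.$$
We show that $y:=T(z)$ equals $y_1$. Suppose not. Then $z\neq0$, since otherwise any point of $T^{-1}(y_1)$ would lower $\varphi$ by at least $(1-c)\|y_1\|$. So $h=\sqrt{\|y\|^2-\|z\|^2}>0$, and $\varphi=\Psi(\cdot,T(\cdot))$ with $\Psi$ smooth near $(z,y)$.

Let $\nu=(y-y_1)/\|y-y_1\|$, and let $(\xi,\mu)\in\mathbb R^n\times\mathbb R$ be the gradient of the second term of $\varphi$ with respect to $\tilde z$. Then $\|\xi\|^2+\mu^2\le c^2$ and
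$$\nabla_z\Psi=\xi-\mu z/h,\qquad\nabla_y\Psi=\nu+\mu y/h.$$
Minimality along the ray $(tz,ty)$ gives $\langle\xi,z\rangle+\langle\nu,y\rangle+\mu h=0$. Consequently,
$$\|\nabla_y\Psi\|^2-\|\nabla_z\Psi\|^2=1-\|\xi\|^2-\mu^2>0.$$
By regularity of $T$, we can move $y$ to $y-t\nabla_y\Psi$ within the graph of $T$ while moving $z$ by at most $t\|\nabla_y\Psi\|$. For small $t>0$ this lowers $\varphi$, a contradiction.

Thus $T(z)=y_1$, and $c\|\tilde z-\tilde z_0\|\le\varphi(z_0)=\|T(z_0)-y_1\|+c\varepsilon$. Let $c\to1$ and $\varepsilon\to0$. ∎

The main estimate concerns two consecutive steps.

**Lemma 7** *Let $T$ be as in Lemma 6, with an index that is not a suspension, and suppose that $\rho=\rho(q,\eta)\le1$. For $j=1,2$, let $G_j:\mathbb R^n\to\mathbb R^m$ be $q$-Lipschitz, and put $Z_j=\{z:T(z)=G_j(z)\}$. Suppose that*
$$G_j(x_j)=0,\qquad x_{j+1}\in Z_j,\qquad\|x_{j+1}-x_j\|\le\eta\operatorname{dist}(x_j,Z_j).$$
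*Then the residuals $t_j=\|T(x_j)\|$ satisfy $t_2\le\rho t_1$ or $t_3\le\rho^2t_1$.*

**Proof.** We assume that both inequalities fail and show that the index is a suspension. We use the notation of Lemma 6.

*Step 1: the solutions lie in caps.* For $z\in Z_j$ and $p\in\{x_j,\tilde x_j\}$ we have $\|\tilde z-p\|\ge\|z-x_j\|$ and $\|\tilde z\|=\|G_j(z)\|\le q\|z-x_j\|$. Hence
$$\|\tilde z\|\le q\|\tilde z-p\|,\qquad q\|\tilde z-p\|\ge\frac q\eta\|x_{j+1}-x_j\|\ge\frac{t_{j+1}}\eta.\tag{10}$$
The first inequality gives $t_{j+1}\le R(\pi)t_j$. So all three residuals are positive, and Lemma 4 applies to $r_j=t_{j+1}/t_j$. Let $\alpha,\beta_1,\beta_2,\Delta$ be as in that lemma.

Since $\|p\|\le t_j$, (10) gives $q\|\tilde z-p\|\ge R(\beta_j)\|p\|$. As $R(\beta_j)>q$, this excludes $z=0$, so $G_j(0)\ne0$. It also forces $\angle(\tilde z,p)\ge\beta_j$. Otherwise (4) would give $\|\tilde z\|<R(\beta_j)\|p\|$, and since $\beta_j$ is obtuse, the law of cosines would give $q\|\tilde z-p\|<R(\beta_j)\|p\|$.

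Put $L_j=\{\tilde z/\|\tilde z\|:z\in Z_j\}\subset S^n$ and $b=\tilde x_2/t_2\in L_1$. We have shown that
$$\angle(\zeta,x_j)\ge\beta_j\quad(\zeta\in L_j),\qquad\angle(\zeta,b)\ge\beta_2\quad(\zeta\in L_2).\tag{11}$$
Also $R(\alpha)t_1=t_2\le R(\angle(b,x_1))\|x_1\|$ by (4). Projection onto $\mathbb R^n$ does not decrease an obtuse angle with $x_1$, so
$$\angle(x_2,x_1)\ge\angle(b,x_1)\ge\alpha.\tag{12}$$

*Step 2: reduction to the sphere.* For $\zeta=(\xi,h)\in S^n$, let $\tau=\tau_j(\zeta)>0$ be the unique solution of $\tau=\|G_j(\tau\xi)\|$. Put $E_j(\zeta)=G_j(\tau\xi)/\tau\in S^{m-1}$. For a second point $\zeta'$ with root $\tau'$,
$$\|\tau E_j(\zeta)-\tau'E_j(\zeta')\|\le q\|\tau\zeta-\tau'\zeta'\|.$$
Squaring gives
$$\|E_j(\zeta)-E_j(\zeta')\|^2\le q^2\|\zeta-\zeta'\|^2-(1-q^2)\frac{(\tau-\tau')^2}{\tau\tau'}.\tag{13}$$
Extend $E_j$ to a $q$-Lipschitz map on $\mathbb R^{n+1}$.

The function $s\mapsto s-\|E_j(s\zeta)\|$ is strictly increasing and vanishes at $s=1$. Since $P$ preserves norms, all coincidence points of $P$ and $E_j$ lie on $S^n$. By homogeneity they form exactly the set $L_j$, which is therefore compact. Lemmas 5 and 6 now give:
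$$\text{for each }w\in\Gamma\text{ there is }\zeta\in L_j\text{ with }\|\zeta-w\|\le\|E_j(\zeta)-P(w)\|.\tag{14}$$

*Step 3: the values lie in caps.* Apply (14) with $j=2$ and $w=b$. Using (11), we find $a\in L_2$ with
$$\angle(E_2(a),E_1(b))\ge\angle(a,b)\ge\beta_2.\tag{15}$$
Put $\sigma_1=\chi(\alpha)+\chi(\beta_1)$ and $\sigma_2=2\chi(\beta_2)$. Both are below $\pi/2$, because $q\le1/\sqrt3$ by Lemma 3. We claim that
$$\angle(E_1(\zeta),E_1(b))\le\sigma_1\quad(\zeta\in L_1),\qquad\angle(E_2(\zeta),E_2(a))\le\sigma_2\quad(\zeta\in L_2).\tag{16}$$
By (11), $L_2$ has diameter at most $2\sin\beta_2$. So $E_2(L_2)$ has diameter at most $2\sin\chi(\beta_2)$, which proves the second bound.

For the first, let $\vartheta=\angle(\zeta,x_1)\ge\beta_1$. If $\vartheta\ge\alpha$, the same argument gives the bound $2\chi(\alpha)\le\sigma_1$. If $\vartheta<\alpha$, then (12) and (4) give
$$\angle(\zeta,b)\le2\pi-\alpha-\vartheta<\pi,\qquad\frac{\tau_1(\zeta)}{\tau_1(b)}\le\frac{R(\vartheta)}{R(\alpha)}<1.$$
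Hence the right side of (13) for the pair $\zeta,b$ is at most its value for the planar points $e^{-i\vartheta},e^{i\alpha}$ with roots $R(\vartheta),R(\alpha)$. These data belong to the planar map $G(z)=q(1-z)$, for which (13) is an equality. That value is therefore $|e^{i\chi(\vartheta)}-e^{-i\chi(\alpha)}|^2$. Since $\chi(\vartheta)\le\chi(\beta_1)$, (16) follows.

*Step 4: two hyperplanes.* As $0<\Delta\le\beta_1+\beta_2-\pi$, we can write $\Delta=\delta_1+\delta_2$ with $0<\delta_j\le\beta_j-\pi/2$. By (12), (15) and (7),
$$\angle(-x_1,x_2)\le\sum_{j=1}^2\Big(\beta_j-\frac\pi2-\delta_j\Big),\qquad\angle(E_1(b),-E_2(a))<\sum_{j=1}^2\Big(\frac\pi2+\delta_j-\sigma_j\Big).$$
Choose $u\in S^{n-1}$ on the shortest arc from $-\hat x_1$ to $\hat x_2$, dividing it into parts no longer than the two terms of the first sum. Choose $v\in S^{m-1}$ on the shortest arc from $E_1(b)$ to $-E_2(a)$, dividing it into parts strictly shorter than the terms of the second sum. With $s_j=\sin\delta_j>0$, (11) and (16) give
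$$\begin{aligned}\langle u,\zeta\rangle&\ge s_1,&\langle v,E_1(\zeta)\rangle&>-s_1&&(\zeta\in L_1),\\ \langle u,\zeta\rangle&\le-s_2,&\langle v,E_2(\zeta)\rangle&<s_2&&(\zeta\in L_2).\end{aligned}$$

*Step 5: the index is a suspension.* Take $\varepsilon>0$ with $\langle v,E_1\rangle>\varepsilon-s_1$ on $L_1$. Let $\Pi$ and $\Pi'$ be the projections onto the half-spaces $\{\langle u,\cdot\rangle\ge s_1\}\subset\mathbb R^{n+1}$ and $\{\langle v,\cdot\rangle\ge\varepsilon\}\subset\mathbb R^m$. The map $F=\Pi'\circ E_1\circ\Pi$ is $q$-Lipschitz.

For real $A,B$ we have $|\max\{A,\varepsilon\}-B|\le\max\{|A-B|,\varepsilon-B\}$. Apply this to the components along $v$. If $\langle u,w\rangle\le0$, then for every $\zeta\in L_1$,
$$\|F(w)-E_1(\zeta)\|^2<s_1^2+\|E_1(\Pi w)-E_1(\zeta)\|^2\le\|w-\Pi w\|^2+\|\Pi w-\zeta\|^2\le\|w-\zeta\|^2.$$
By (14), no $w\in\Gamma$ with $\langle u,w\rangle\le0$ satisfies $P(w)=F(w)$.

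For $\theta\in S^{n-1}$ put $\zeta=\tilde\theta/\|\tilde\theta\|$ and $f(\theta)=P(\zeta)=T(\theta)/\|T(\theta)\|$. Let $\tau>0$ solve $\tau=\|F(\tau\zeta)\|$, and put $p_1(\theta)=F(\tau\zeta)/\tau$. The map $p_1$ is continuous, because $\tau$ is the fixed point of a uniform contraction, and $\langle v,p_1\rangle>0$. If $f(\theta)=p_1(\theta)$, then $P(\tau\zeta)=F(\tau\zeta)$, and so $\langle u,\theta\rangle>0$.

The same construction with $E_2$, $-u$ and $-v$ gives $p_2$. By Lemma 2 the index is a suspension, a contradiction. ∎

**Theorem 1** *Assume (A) and (G), and suppose that the index of $\bar x$ is not a suspension. Let $\eta\ge1$ and $0<q=\kappa\lambda<q_\eta$. Then for each $r\in(\rho(q,\eta),1)$ there are $\delta,C>0$ such that, whenever $\|x_0-\bar x\|\le\delta$, GG-PPA is well defined and every sequence it generates satisfies*
$$\|x_k-\bar x\|\le Cr^k\|x_0-\bar x\|\qquad(k\ge0).$$

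**Proof.** Let $\bar x=0$. By Lemma 1(b) with $z=x$, the set $D^k(x)$ has a shortest element for $x$ near $0$. Every step $d$ allowed by the algorithm satisfies
$$\|d\|\le\frac{\eta\kappa}{1-q}\|T(x)\|,\qquad\|T(x+d)\|\le\frac{\eta q}{1-q}\|T(x)\|.\tag{17}$$
We claim that there is a neighbourhood $W$ of $0$ such that any two consecutive allowed steps $x\to x'\to x''$ with $x\in W$, at any stage $k$, satisfy
$$\|T(x')\|\le r\|T(x)\|\quad\text{or}\quad\|T(x'')\|\le r^2\|T(x)\|.\tag{18}$$

Otherwise there is a sequence of triples violating (18) with $s=\|x\|\to0$ and $s>0$. Since $\|T(x)\|=O(s)$, (17) shows that the triples $(x,x',x'')/s$ are bounded. Along a subsequence they converge to some $(x_1,x_2,x_3)$ with $\|x_1\|=1$. By the Arzelà–Ascoli theorem, we may also assume that
$$-g_k(s\,\cdot-x)/s\to G_1,\qquad-g_{k+1}(s\,\cdot-x')/s\to G_2$$
locally uniformly. The limits are $\lambda$-Lipschitz, with $G_j(x_j)=0$ and $T_0(x_{j+1})=G_j(x_{j+1})$.

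If $T_0(z)=G_j(z)$, then by Lemma 1(b) the point $sz$ is within $o(s)$ of a solution of the corresponding subproblem. Hence $\|x_{j+1}-x_j\|\le\eta\|z-x_j\|$.

Choose $\kappa'>\kappa$ with $\rho(\kappa'\lambda,\eta)<r$. Lemma 7 applies to $\kappa'T_0$ and $\kappa'G_j$, with $\kappa'\lambda$ in place of $q$. But the limiting residuals satisfy $t_2\ge rt_1>0$ and $t_3\ge r^2t_1$. This contradiction proves (18).

By (18), as long as the iterates stay in $W$, they split into blocks of one or two steps at whose ends $\|T(x_k)\|\le r^k\|T(x_0)\|$. By (17), the same bound holds for all $k$ up to a constant factor, and the total length of the steps is $O(\|T(x_0)\|)$. So by induction the iterates never leave $W$ if $\delta$ is small. The conclusion follows from (3) and $\|T(x_0)\|=O(\|x_0\|)$. ∎

We turn to the lower bound. Call a continuous $f:S^{n-1}\to S^{m-1}$ *co-Lipschitz* if, for some $C\ge1$, we have $\operatorname{dist}(\theta,f^{-1}(y))\le C\|f(\theta)-y\|$ for all unit vectors $\theta,y$. Its cone $T_f(z)=\|z\|f(\hat z)$ then satisfies
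$$d_H\big(T_f^{-1}(y),T_f^{-1}(y')\big)^2\le(\|y\|-\|y'\|)^2+C^2\|y\|\|y'\|\|\hat y-\hat y'\|^2\le C^2\|y-y'\|^2,\tag{19}$$
where $d_H$ is the Hausdorff distance. So $T_f$ is $C$-regular.

Conversely, under (A) the map $T_0/\|T_0\|$ is co-Lipschitz. To see this, solve $T_0(z)=\|T_0(\theta)\|y$ by (2) and use $\|\hat z-\theta\|\le2\|z-\theta\|$. Thus a class is regular exactly when it contains a co-Lipschitz map.

**Theorem 2** *Let $\gamma$ be any regular class, and let $\eta\ge1$, $0<q=\kappa\lambda<1$ and $0<r<\rho(q,\eta)$. There are a homogeneous $\kappa$-regular mapping $T$, satisfying (A) at $0$ with index $\gamma$, and functions $g_k$ satisfying (G), with the following property. From starting points $x_0\ne0$ arbitrarily near $0$, GG-PPA generates a sequence with*
$$\|x_k\|\ge r^k\|x_0\|\qquad(k\ge0).$$
*In particular, unbounded sequences occur whenever $q_\eta<q<1$.*

**Proof.** Fix $q'<q$ with $\rho(q',\eta)>r$. In this proof $R$, $\alpha_0$ and $\beta_0$ refer to $q'$. Take $\alpha$ slightly below $\alpha_0$, and let $\beta=\min\{\alpha,\beta_0\}$. By (6),
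$$\pi/2\le\beta\le\alpha<\pi,\qquad\alpha+2\beta<2\pi,\qquad r<R(\alpha)\le\eta R(\beta).\tag{20}$$
In a plane $\mathbb C\subseteq\mathbb R^n$, put $a=e^{-i\alpha/2}$ and $b=e^{i\alpha/2}$. Let $U_a,U_b\subset S^{n-1}$ be the open caps of radius $\beta$ about these points. Choose a co-Lipschitz $f\in\gamma$ and a point $v\in S^{m-1}$, and put $K_\pm=f^{-1}(\pm v)$.

*Step 1: placing two fibres.* We change $f$ within its class so that
$$b\in K_+,\qquad K_+\cap U_a=\emptyset,\qquad a\in K_-,\qquad K_-\cap U_b=\emptyset.\tag{21}$$
Use stereographic coordinates $(w_1,w')\in\mathbb R\times\mathbb R^{n-2}$ with pole $-1\in\mathbb C$, scaled so that $a=(-1,0)$ and $b=(1,0)$. By (20), $U_a$ becomes a bounded ball that is centred on the first axis and does not contain $b$. So for some $B>1$,
$$U_a\subseteq\{\|w'\|^2<(1-w_1)(B+w_1)\},$$
and $U_b$ is its mirror image.

Take a closest pair $k_\pm\in K_\pm$. The open cap whose diameter is a shortest arc from $k_-$ to $k_+$ misses $K_+\cup K_-$. Compose $f$ with a rotation and a dilation of the chart, exchanging $v$ and $-v$ if necessary when $n=2$. We may then assume that $k_+=b$, that $k_-=a$, and that this cap is the open unit ball of the chart.

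Let $h(w_1,w')=(\varphi(w_1),\varepsilon w')$, where $\varphi$ is continuous, equals the identity on $[-1,1]$, and has slope $\varepsilon$ elsewhere. This is a bi-Lipschitz map of the sphere that is isotopic to the identity and fixes $a$ and $b$. Suppose that $\varepsilon(1+B)\le1$. Points of $U_a$ with $w_1\ge-1+\varepsilon$ are sent into the open unit ball. The other points of $U_a$ are sent to within $O(\varepsilon)$ of $a\notin K_+$. For small $\varepsilon$, therefore, $h(U_a)$ misses $K_+$, and likewise $h(U_b)$ misses $K_-$.

Replacing $f$ by $f\circ h$ gives (21). Let $C$ be the co-Lipschitz constant of the new map.

*Step 2: restoring the regularity constant.* Write $y=(t,w)\in\mathbb Rv\oplus v^\perp$. For $0<\delta<1$ put
$$\Phi(t,w)=\big(\delta t+(1-\delta)\operatorname{sgn}(t)\max\{|t|-\delta\|w\|,0\},\ \delta^3w\big).$$
This homogeneous homeomorphism fixes $\mathbb Rv$ pointwise, and $\langle\Phi(y),y\rangle>0$ for $y\neq0$. Hence $T_1=\Phi^{-1}\circ T_f$ has index $\gamma$, and $T_1^{-1}(\pm sv)=sK_\pm$ for $s\ge0$.

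Let $y$ move along a segment at unit speed. We bound the speed of $T_1^{-1}(y)=T_f^{-1}(\Phi(y))$ in the metric $d_H$, using (19).

- Where $|t|\le\delta\|w\|$, the point $\Phi(y)$ has speed at most $\delta$. The fibre has speed at most $C\delta$.
- Where $|t|\ge\delta\|w\|$, the point $\Phi(y)=(t^*,w^*)$ satisfies $\|w^*\|\le\delta|t^*|$, and its two components have speeds at most $1+\delta$ and $\delta^3$. Its radial speed is thus at most $1+2\delta$, and its tangential speed is at most $3\delta$. The fibre has speed at most $1+5C\delta$.

Integrating along the segment shows that $T_1$ is $(1+5C\delta)$-regular. Choose $\delta$ with $1+5C\delta\le q/q'$. Then $T=(\lambda/q')T_1$ is $\kappa$-regular.

*Step 3: the sequence.* Let $g_k(d)=(-1)^{k+1}\lambda\|d\|v$. Suppose that $k$ is even and $x_k=sa$ with $s>0$. The subproblem says that $\hat z\in K_+$ and $\|z\|=q'\|z-x_k\|$. By (4), its solutions are $z=sR(\angle(\theta,a))\theta$ for $\theta\in K_+$, with step lengths $sR(\angle(\theta,a))/q'$.

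By (21), all these lengths are at least $sR(\beta)/q'$. By (20), the step to $sR(\alpha)b$ is therefore allowed. For odd $k$ the roles of $a$ and $b$ are exchanged. This gives a sequence with $\|x_k\|=R(\alpha)^k\|x_0\|$. The last assertion follows from Lemma 3. ∎

For a regular class $\gamma$, let $Q(\gamma,\eta)$ be the supremum of all $q$ with the following property. Whenever (A) and (G) hold with index $\gamma$ and $\kappa\lambda\le q$, GG-PPA is well defined near $\bar x$, and all its sequences started sufficiently near $\bar x$ converge to $\bar x$.

**Corollary 1** *(a) If $\gamma$ is regular and is not a suspension, then $Q(\gamma,\eta)=q_\eta$.*

*(b) If $0\le n-m\le2$, then every class $\gamma\ne0$ is regular. We have $Q(\gamma,\eta)=q_\eta$ when $n=m=2$ and $|\deg\gamma|\ge2$, and when $(n,m)$ is $(4,3)$ or $(5,3)$. For all other nonzero classes in this range, $Q(\gamma,\eta)=1/2$.*

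**Proof.** Part (a) combines Theorems 1 and 2.

For (b), the maps $\theta\mapsto\theta^N$ of $S^1$ with $N\ne0$ and the Hopf map $H:S^3\to S^2$ are co-Lipschitz. Regular classes are closed under composition. They are also closed under suspension, as one sees by taking the product of a cone with the identity of $\mathbb R$.

The group $\pi_3(S^2)\cong\mathbb Z$ is generated by $H$. The groups $\pi_{l+1}(S^l)$ for $l\ge3$ and $\pi_{l+2}(S^l)$ for $l\ge2$ have order two. They are generated by the iterated suspensions of $H$ and of $H\circ\Sigma H$ respectively, where $\Sigma$ denotes suspension [15]. Also $\pi_l(S^1)=0$ for $l\ge2$. It follows that every nonzero class in the stated range is regular and that the listed classes are not suspensions.

Each remaining class is the index of $T(z,t)=(T'(z),t/\kappa)$ for some homogeneous $\kappa$-regular $T'$ vanishing only at $0$. Take $g_k(z,t)=(0,-\lambda t)$. The only step from $(0,t)$ leads to $(0,-qt/(1-q))$, so $Q\le1/2$. The reverse inequality holds for every class, since (17) and (3) give $\|x_{k+1}-\bar x\|\le q\|x_{k+1}-x_k\|$ near $\bar x$. ∎

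In the plane, the topological hypothesis can be expressed through regularity alone.

**Corollary 2** *Let $T:\mathbb R^2\to\mathbb R^2$ be locally Lipschitz and directionally differentiable. Suppose that $T$ is metrically regular with constant $\kappa$ at a zero $\bar x$, but not strongly regular there. If (G) holds and $\kappa\lambda<q_\eta$, then the conclusion of Theorem 1 holds.*

**Proof.** Fusek [9] proved that a metrically regular, locally Lipschitz, directionally differentiable mapping of $\mathbb R^n$ into itself has locally finite fibres. So (A) holds, and $T$ is open and discrete near $\bar x$. By Stoïlow's theorem [16], a continuous, open and discrete planar map is locally equivalent, through homeomorphisms, to $z\mapsto z^N$ with $N\ge1$. Since $T$ is not injective near $\bar x$, we have $N\ge2$. The index $\pm N$ is therefore not a suspension. ∎

## 4. Numerical Examples

Both examples use the classical term $g_k(d)=\lambda d$ on $\mathbb R^2=\mathbb C$. The first shows that the improvement is due to the Gauss rule.

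**Example 1** Let $T(z)=-z^3/|z|^2$, with $T(0)=0$. This mapping has degree $3$ and is $1$-regular by (19). On the real axis, GPPA admits the sequence $x_{k+1}=-\lambda x_k/(1-\lambda)$. For $\lambda=0.55$ this sequence grows by the factor $11/9$ at each step. With the same $\lambda$ and $\eta=1$, every GG-PPA sequence is $O(0.911^k)$ by Theorem 1. By homogeneity, this holds from every starting point. Table 1 compares the two worst-case rates.

**Table 1.** Worst-case rates for $\eta=1$, evaluated from the closed formulas.

| $q=\kappa\lambda$ | 0.3 | 0.4 | 0.5 | 0.55 |
|---|---|---|---|---|
| arbitrary index: $q/(1-q)$ | 0.429 | 0.667 | 1.000 | 1.222 |
| index not a suspension: $\rho(q,1)$ | 0.368 | 0.542 | 0.768 | 0.910 |

The second example shows that, in the plane, the lower bound holds already for the classical term and a Lipschitz mapping.

**Example 2** Let $N$ be an integer with $|N|\ge2$, let $r<\rho(q,\eta)$, and take $\alpha,\beta$ as in (20) with $q'=q$. Put $T(se^{i\theta})=(s/\kappa)e^{i\psi(\theta)}$ for $|\theta|\le\pi$. Here $\psi-\psi(0)$ is odd, and $\psi$ is linear between the following nodes.

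| $\theta$ | $0$ | $\alpha/2$ | $\alpha/2+\beta$ | $\pi$ |
|---|---|---|---|---|
| $\psi$ for $N\le-2$ | $0$ | $-\alpha/2-\chi(\alpha)$ | $\psi(\alpha/2)-\beta$ | $N\pi$ |
| $\psi$ for $N\ge2$ | $\pi$ | $2\pi-\alpha/2-\chi(\alpha)$ | $\psi(\alpha/2)+\beta$ | $(N+1)\pi$ |

Since $\alpha+\chi(\alpha)\le\pi$, the function $\psi$ is monotone with $|\psi'|\ge1$. So $T$ is Lipschitz and $\kappa$-regular, has degree $N$, and commutes with complex conjugation.

From $a=e^{-i\alpha/2}$, the subproblem is solved by the points $R(\vartheta)ae^{i\vartheta}$ for which
$$\Psi(\vartheta):=\psi(\vartheta-\alpha/2)+\alpha/2+\chi(\vartheta)\in2\pi\mathbb Z.$$
The function $\Psi$ is strictly monotone on $[-\beta,\alpha]$, because $|\chi'|\le q<1$.

- For $N\le-2$, we have $\Psi(\alpha)=0$ and $\Psi(-\beta)=\alpha+\beta+\chi(\alpha)-\chi(\beta)<2\pi$.
- For $N\ge2$, we have $\Psi(\alpha)=2\pi$ and $\Psi(-\beta)=\alpha+\chi(\alpha)-\beta-\chi(\beta)\ge0$.

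In both cases $\vartheta=\alpha$ gives a solution, and no $\vartheta\in(-\beta,\alpha)$ does. By (20), the step to $R(\alpha)\bar a$ is allowed. Symmetry and homogeneity now give a GG-PPA sequence with $\|x_k\|=R(\alpha)^k\|x_0\|\ge r^k\|x_0\|$.

## 5. Conclusions

Under (A), if the index is not a suspension, the exact convergence threshold of GG-PPA is $q_\eta$. Below it, the exact worst-case linear rate is $\rho(\kappa\lambda,\eta)$. The threshold decreases from $1/\sqrt3$ for shortest steps to the classical value $1/2$ at $\eta=\sqrt3$. The upper bound allows arbitrary Lipschitz proximal terms, and the lower bound holds within every regular homotopy class. For $0\le n-m\le2$, these results determine the threshold of every nonzero index.

The proofs use single-valuedness, semidifferentiability at the solution and Euclidean norms. We have not determined the threshold without these assumptions. For $n-m\ge3$, it also remains open whether every regular class that is a suspension has threshold $1/2$.

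## References

[1] Martinet, B. (1970) Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4, 154-158.

[2] Rockafellar, R.T. (1976) Monotone Operators and the Proximal Point Algorithm. *SIAM Journal on Control and Optimization*, 14, 877-898.

[3] Aragón Artacho, F.J., Dontchev, A.L. and Geoffroy, M.H. (2007) Convergence of the Proximal Point Method for Metrically Regular Mappings. *ESAIM: Proceedings*, 17, 1-8.

[4] Rashid, M.H., Wang, J.H. and Li, C. (2013) Convergence Analysis of Gauss-Type Proximal Point Method for Metrically Regular Mappings. *Journal of Nonlinear and Convex Analysis*, 14, 627-635.

[5] Alom, M.A., Rashid, M.H. and Dey, K.K. (2016) Convergence Analysis of General Version of Gauss-Type Proximal Point Method for Metrically Regular Mappings. *Applied Mathematics*, 7, 1248-1259.

[6] Pennanen, T. (2002) Local Convergence of the Proximal Point Algorithm and Multiplier Methods without Monotonicity. *Mathematics of Operations Research*, 27, 170-191.

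[7] Evens, B., Pas, P., Latafat, P. and Patrinos, P. (2023) Convergence of the Preconditioned Proximal Point Method and Douglas-Rachford Splitting in the Absence of Monotonicity. arXiv:2305.03605.

[8] Brito, J.M.M., Lara, F. and Yuan, J. (2026) Beyond Monotone Operators: Zarantonello-type Surjectivity Theorems and the Proximal Point Algorithm. arXiv:2611.23997.

[9] Fusek, P. (2001) Isolated Zeros of Lipschitzian Metrically Regular $\mathbb R^n$-Functions. *Optimization*, 49, 425-446.

[10] Johnson, W.B., Lindenstrauss, J., Preiss, D. and Schechtman, G. (2000) Uniform Quotient Mappings of the Plane. *Michigan Mathematical Journal*, 47, 15-31.

[11] Kirszbraun, M.D. (1934) Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22, 77-108.

[12] Dontchev, A.L. and Rockafellar, R.T. (2014) *Implicit Functions and Solution Mappings*. 2nd Edition, Springer, New York.

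[13] Freudenthal, H. (1938) Über die Klassen der Sphärenabbildungen I. *Compositio Mathematica*, 5, 299-314.

[14] Dorothy, M., Maity, D., Shishika, D. and Von Moll, A. (2021) One Apollonius Circle Is Enough for Many Pursuit-Evasion Games. arXiv:2111.09205.

[15] Toda, H. (1962) *Composition Methods in Homotopy Groups of Spheres*. Princeton University Press, Princeton.

[16] Luisto, R. and Pankka, P. (2020) Stoïlow's Theorem Revisited. *Expositiones Mathematicae*, 38, 303-318.
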